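# Decentralized sensing-estimation with quality feedback: A constant-factor guarantee for independent accuracy processes with arbitrary memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fusion center (FC) tracks a stable scalar Gauss–Markov process from noisy measurements, which sensor nodes (SNs) send over collision channels at an energy cost. The accuracy of each SN varies over time and is seen only by that SN. Michelusi and Mitra introduced this model and left open the performance of decentralized policies when the accuracy has memory. This paper gives a decentralized myopic policy which, under any average energy budget, attains a long-term prediction mean squared error (MSE) at most 120 times that of the best clairvoyant schedule. Such a schedule suffers no collisions and knows all present and future accuracy states, but not the measured values. The factor does not depend on the number of SNs, the number of channels or the time correlations. The accuracy processes must be independent across SNs, with laws known to the FC. They need not be Markov, stationary or identically distributed. The policy uses broadcast feedback, shared randomness and collision resolution, and the slots and energy spent on resolution are counted. For a coordinated scheme, a myopic rule attains the factor $3+2\sqrt2$ on every accuracy sequence. Examples show that no constant factor holds for the original myopic rule. In the decentralized scheme, none holds without feedback, without independence, or for the filtering MSE.

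## I. Introduction

In a wireless sensor network, the SN best placed to measure a process changes over time. A central scheduler can always pick that SN, but it needs the state of the whole network. SNs that decide locally avoid this requirement. However, they may collide, waste energy on poor measurements, or all wait for a better SN that does not exist. A basic design question is how much estimation quality is lost by deciding locally.

Michelusi and Mitra [1], [2] formulated this problem for a Gauss–Markov process tracked by a Kalman filter. Each SN has a private Markov *accuracy state*, pays for sensing and transmission, and adapts to instructions that the FC derives from its current estimation quality. They obtained optimal and myopic policies when all SNs always have the best accuracy. Their guarantees for varying accuracy require a dense network, in which enough SNs are in the best state. For the decentralized scheme, they also require states that are independent over time [2, Prop. 4], and the Markov case is left uncharacterized [2, Sec. IV-B]. That case is a decentralized partially observed control problem, a class that is intractable in general [3].

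This paper solves it up to a universal constant, for a decentralized scheme in which SNs share random numbers and can resolve collisions. The error criterion is the one-step prediction MSE. The benchmark is a centralized schedule that knows the entire future of every accuracy state. There are three results.

1. If the accuracy processes are independent across SNs and have known laws, a decentralized myopic policy is within a factor of 120 of the benchmark under the same energy budget (Theorem 2 and Corollary 1). No density, symmetry or mixing assumption is needed.
2. If the FC sees the current states, a myopic rule that needs no accuracy statistics is within $3+2\sqrt2$ of any schedule that spends no more energy, apart from an initial transient (Theorem 1).
3. The original myopic rule of [2] can lose an unbounded factor. So can every decentralized policy if feedback or independence is removed, or if the filtering MSE is the criterion (Theorem 3).

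The main difficulty comes from collisions. A collision makes the states of the SNs dependent under the belief of the FC, and dependent states can defeat random access. Identifying the colliding SNs restores independence, but takes time. When the states have memory, this time may be lost just when the most valuable measurements are available. We bound that loss by a fixed fraction of the total value, uniformly over all temporal laws.

Centralized scheduling of Kalman filters has been studied through convex relaxation [4] and threshold policies [5]. Random access with private channel states has been analyzed for throughput [6]–[8], and remote estimation over collision channels for independent observations [9]. For age of information, constant factors are known for centralized scheduling over stochastic channels [10] and for a single adversarial on–off link [11]. The ratios in [11], [12] for varying update costs grow with the spread of those costs. To our knowledge, no earlier result compares decentralized Kalman tracking with a clairvoyant schedule uniformly in the memory of the private states.

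Several tools below are borrowed. Quadratic objectives are standard in drift-plus-penalty control [13], and potentials based on the lag behind an optimal schedule are used in speed scaling [14]. Solving a relaxation in expectation and thinning its solution follows [15], [16], and additive shares of a set function follow [17]. Collisions are resolved by the tree algorithm [18], [19]. Bayesian control of access probabilities appears in [20], and the factorization of the belief is the rectangle property of communication protocols [21].

Sec. II describes the model. Secs. III and IV treat the coordinated and decentralized schemes. Sec. V gives the lower bounds, and Sec. VI concludes. The proofs are in the Appendix.

## II. System Model

**Table I. Main notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N_S$, $B$ | numbers of SNs and channels | $V_k$, $\hat V_k$ | prior and posterior variance |
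| $\gamma_{n,k}$ | accuracy state of SN $n$ | $U_k$, $\hat U_k$ | same, for the benchmark |
| $(s,c)$ | SNR and cost of a measurement | $P_T$, $C_T$ | average prediction MSE and cost |
| $\Lambda_k$ | aggregate SNR at the FC | $\lambda$, $\mu$ | energy prices |

The FC tracks

$$X_{k+1}=\sqrt\alpha\,X_k+Z_k,\qquad k\ge0,$$

where $\alpha\in[0,1)$, $X_0\sim\mathcal N(0,1)$, and the $Z_k$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2=1-\alpha$.

### A. Sensing and transmission

In slot $k$, SN $n\in\{1,\dots,N_S\}$ observes its accuracy state $\gamma_{n,k}$, which lies in a finite set $\Gamma$. Write $\boldsymbol\gamma_k=(\gamma_{n,k})_n$. The accuracy processes are unaffected by the actions and are independent of all other sources of randomness.

An SN may stay idle at no cost, send an empty packet at cost $c_{\rm TX}>0$, or select a *mode* $(s,c)$ from a closed set

$$\mathcal M(\gamma_{n,k})\subseteq[0,\infty]\times[c_{\rm TX},\infty).$$

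In the last case it pays $c$, measures $X_k$ in independent Gaussian noise of variance $1/s$, and sends the measurement in the same slot. Measurements are not stored. The model of [1], [2] is the special case

$$s=\gamma^2\frac{S_AS_M}{S_A+S_M},\qquad c=c_{\rm TX}+\phi S_M,\tag{1}$$

where $S_A$ and $\phi$ are constants and the SN chooses $S_M\ge0$. If $\phi=0$, we allow $S_M=\infty$.

The SNs share $B$ channels. A packet is received if and only if it is alone on its channel. The FC sees whether each channel was idle, successful or in collision. A received packet identifies its sender, and a measurement packet also reports the sender's state and mode.

### B. Kalman filtering at the FC

Let $\Lambda_k$ be the sum of the signal-to-noise ratios (SNRs) $s$ received in slot $k$. As in [1], [2], decisions do not depend on the process or on the measured values. The variances therefore obey

$$\hat V_k=\hat\nu(V_k,\Lambda_k)\triangleq\frac{V_k}{1+V_k\Lambda_k},\qquad V_{k+1}=\alpha\hat V_k+\sigma^2,\qquad V_0=1.$$

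Expressions with an infinite SNR are read as limits. Note that $\sigma^2\le V_k\le1$ and

$$0\le V_{k+1}-\hat V_k=\sigma^2(1-\hat V_k)\le\sigma^2.\tag{2}$$

### C. Instruction policies

Each slot begins with an error-free broadcast from the FC, which is not charged to the SNs.

*1) Coordinated scheme:* The FC knows $\boldsymbol\gamma_k$. It selects at most $B$ SNs and their modes, and gives them distinct channels.

*2) Decentralized scheme:* The FC knows only past channel outcomes and received packets. Each SN acts on the broadcasts, its own history and random numbers. This adds two capabilities to the decentralized scheme of [2]. Channels may be drawn with random numbers shared with the FC, and an SN may remember that it took part in a collision.

### D. Performance metrics and benchmark

Let $M_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\hat V_k$ be the average filtering MSE. The average prediction MSE is

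$$P_T=\frac1T\sum_{k=1}^{T}\mathbb EV_k=\sigma^2+\alpha M_T.$$

For $\alpha>0$, the two criteria rank policies identically. Ratios are stated for $P_T$, for the reason given in Theorem 3(iii). Let $C_T$ be the expected network cost in slots $0,\dots,T-1$, divided by $T$. The symbols $\bar P,\bar M,\bar C$ denote upper limits as $T\to\infty$.

A *clairvoyant schedule* selects, in each slot, at most $B$ SNs and one available mode for each. All its packets are received. It may be randomized and may depend on the complete accuracy trajectories. Its aggregate SNR, slot cost and variances are denoted by $\Lambda_k^*$, $c_k^*$, $U_k$ and $\hat U_k$, with $U_0=1$. Its averages carry a star.

The measurements delivered by any coordinated or decentralized policy form a clairvoyant schedule of no greater cost. The benchmark is thus at least as strong as the optimal policy of either scheme.

## III. Myopic Policy: Coordinated Scheme

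The myopic policy (MP) of [2] minimizes the posterior variance plus a multiple of the slot cost. We use the *square* of the variance instead. Roughly, an error of size $V$ builds up over $V/\sigma^2$ slots, so removing it is worth about $V^2/\sigma^2$. The following inequalities make this precise. Let $x^+=\max\{x,0\}$.

**Proposition 1.** *For every policy, every clairvoyant schedule and every $K>1$, on every sample path,*

$$\sum_{k=0}^{T-1}\big(V_k^2-\hat V_k^2\big)\le1+2\sigma^2\sum_{k=1}^TV_k,\tag{3}$$

$$\sum_{k=0}^{T-1}V_k^2\,\frac{V_k\Lambda_k^*}{2K+V_k\Lambda_k^*}\ \ge\ 2(K-1)\sigma^2\sum_{k=1}^T(V_k-KU_k)^+.\tag{4}$$

*Proof:* See Appendix A. ∎

By (4), a policy that lags far behind the benchmark must have been offered large reductions of $V_k^2$. By (3), it cannot have collected many of them. It therefore suffices to collect a fixed fraction of what is offered.

**COORD-QMP (quadratic myopic policy).** Given $\lambda>0$, $V_k$ and $\boldsymbol\gamma_k$, select at most $B$ SNs and their modes $(s_n,c_n)$ so as to minimize

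$$\hat\nu\Big(V_k,\sum_ns_n\Big)^2+\lambda\sum_nc_n.$$

A minimizer exists, because only the compact sets of modes with $\lambda c\le1$ matter.

**Theorem 1.** *Let $\mu>0$ and $\lambda=2\sqrt2\,\sigma^2\mu$. For arbitrary accuracy processes, every $T\ge1$ and every clairvoyant schedule, COORD-QMP satisfies*

$$P_T+\mu C_T\le(3+2\sqrt2)\,P_T^*+\mu C_T^*+\frac1{\sigma^2T}.$$

*Proof:* See Appendix B. ∎

The two costs have the same coefficient. Hence, up to the transient term, no schedule that spends at most as much as COORD-QMP improves its prediction MSE by more than a factor $3+2\sqrt2$. Deterministic accuracy sequences are included.

## IV. Myopic Policy: Decentralized Scheme

This section uses one assumption.

**Assumption 1.** The trajectories $(\gamma_{n,k})_{k\ge0}$, $n=1,\dots,N_S$, are mutually independent, and their laws are known to the FC.

### A. The one-slot problem

The FC cannot select SNs by their states, so it selects expected numbers of SNs. Let $h(\gamma)\ge0$ be the expected number available in state $\gamma$. An *allocation* $y=(y_\gamma)_{\gamma\in\Gamma}$ consists of a finite measure $y_\gamma$ on each $\mathcal M(\gamma)$. Write $|y_\gamma|$ for its mass and $y(g)=\sum_\gamma\int g\,dy_\gamma$.

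At variance $w>0$, assign to a mode the utility $u_w=\min\{1,ws/6\}$, and define

$$r(w,h)=\max_y\Big\{y(u_w)-\frac{\lambda}{w^2}\,y(c)\ :\ |y_\gamma|\le h(\gamma)\ \forall\gamma,\ \ y(1)\le B,\ \ y(u_w)\le1\Big\}.\tag{5}$$

Modes with $u_w<\lambda c/w^2$ can be discarded. The remaining ones form compact sets, so the maximum is attained. By Carathéodory's theorem, each $y_\gamma$ can be taken to have at most three atoms. Fix one such optimizer for each $(w,h)$.

### B. The policy

Each channel is either *free* or *busy*, and each SN is either *free* or *suspended*. Initially all are free. Let $\mathcal N_k$ be the set of free SNs and $f_k$ the fraction of free channels in slot $k$. The FC keeps a belief $\pi_{n,k}$ on $\gamma_{n,k}$ for each free SN. Set $\epsilon=1/12$.

**Algorithm 1 (DEC-QMP).** In slot $k$:

1. The FC sets $h_k=\sum_{n\in\mathcal N_k}\pi_{n,k}$ and finds the optimizer $y$ of $r(V_k,h_k)$. It broadcasts the measures $y_\gamma/h_k(\gamma)$, with $0/0=0$, and the latest channel outcomes.
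2. Shared random numbers assign to each free SN an independent uniform channel $b_{n,k}\in\{1,\dots,B\}$.
3. A free SN in state $\gamma$ becomes a *candidate* with probability $|y_\gamma|/h_k(\gamma)$, and then draws a mode from $y_\gamma/|y_\gamma|$. A candidate whose channel is free senses and transmits with probability $\epsilon$. This transmission is called an *attempt*.
4. If attempts collide on channel $b$, that channel becomes busy, and all SNs assigned to it in slot $k$ are suspended. From slot $k+1$, the colliding SNs run the tree algorithm on $b$ with empty packets. When it ends, the channel and these suspended SNs are free from the next slot on.

In the tree algorithm, the SNs involved in a collision split into two groups by fresh fair coins. The groups are served one after the other. Serving a group takes one slot in which all its members transmit, followed by the same procedure if they collide. At the end, the FC has received the identity of every SN in the original collision.

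It remains to define the beliefs. Let $q_k(\gamma)=\epsilon|y_\gamma|/h_k(\gamma)$. For each slot $j<k$ in which SN $n$ was free and was assigned a free channel, multiply the prior law of its trajectory by

$$\begin{cases}1-q_j(\gamma_{n,j}),&\text{if it did not attempt},\\ q_j(\gamma_{n,j}),&\text{if its attempt collided},\\ \mathbf 1\{\gamma_{n,j}=\text{reported state}\},&\text{if its attempt succeeded}.\end{cases}\tag{6}$$

After normalization, $\pi_{n,k}$ is the marginal at time $k$. For a free SN, the FC knows which case occurred in every such slot, since every collision in which that SN could have taken part has been resolved.

### C. Performance

**Theorem 2.** *Let Assumption 1 hold, and let $\mu>0$ and $\lambda=3\sigma^2\mu$. For every $T\ge1$ and every clairvoyant schedule, DEC-QMP satisfies*

$$P_T+\mu C_T\le90\,P_T^*+\frac\mu4\,C_T^*+\frac1{\sigma^2T}.\tag{7}$$

*Here $C_T$ includes the cost of collided measurements and of collision resolution.*

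*Proof:* See Appendix F, which builds on Appendices C–E. ∎

For a budget $C_{\max}>0$, let $P_{\rm opt}$ be the infimum of $\bar P^*$ over clairvoyant schedules with $\bar C^*\le C_{\max}$.

**Corollary 1.** *Under Assumption 1, DEC-QMP with $\mu=120P_{\rm opt}/C_{\max}$ satisfies*

$$\bar C\le C_{\max},\qquad\bar P\le120\,P_{\rm opt}.$$

*Proof:* By (7), $\limsup_T(P_T+\mu C_T)\le90P_{\rm opt}+\mu C_{\max}/4$. The right side equals both $120P_{\rm opt}$ and $\mu C_{\max}$. ∎

Thus global state information, collision-free access and knowledge of the future are together worth at most a constant factor. This holds even if useful measurements are available only in isolated slots, or if the error is dominated by rare and long outages.

The budget enters only through the price. If $P_{\rm opt}$ is replaced by an upper bound $p$, the same proof gives $\bar C\le C_{\max}$ and $\bar P\le120p$. If the SNs have identical laws, symmetry gives each of them the cost $\bar C/N_S$, so the per-SN constraint of [1] is also met.

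The constants have not been optimized. Since $\bar P\le1$ always, the corollary is informative when $P_{\rm opt}<1/120$, that is, for accurate tracking of a slowly varying process.

### D. Complexity

For Markov accuracy states, (6) is one hidden Markov filter per SN. This takes $O(N_S|\Gamma|^2)$ operations per slot on average. With finitely many modes, (5) is a linear program with $|\Gamma|+2$ constraints. The FC never forms a joint belief on the $|\Gamma|^{N_S}$ network states, and no dynamic programming is needed.

## V. Lower Bounds

The next theorem shows which features of the preceding results cannot be dropped. All its instances have modes of the form (1), with $S_A=\infty$ and $B=1$. A policy is *feedback-free* if each SN acts only on its own states, the time, and possibly shared random numbers.

**Theorem 3.**

*i) For every $\delta\in(0,1/4]$, there is an instance with $c_{\rm TX}=1$ and two SNs, whose states are independent, identically distributed and constant in time, with the following properties under the budget $\bar C\le1/2$.*

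- *A coordinated policy attains $\bar P\le12\sigma^2$.*
- *The coordinated MP, which minimizes $\hat V_k+\lambda\cdot(\text{slot cost})$, has $\bar P\ge\sigma^2/(2\delta)$ for every $\lambda>0$ that meets the budget.*
- *Every feedback-free policy that meets the budget has $\bar P\ge\sigma^2/\sqrt\delta$.*

*ii) For $N_S=2^m$ with $m\ge3$, there is an instance with states independent over time but dependent across SNs, and a schedule with $\bar C^*\le c_{\rm TX}$, such that every decentralized policy has $\bar P\ge\frac m5\bar P^*$, whatever its cost.*

*iii) For every $N_S$ and $\alpha$, there is an instance satisfying Assumption 1, and a schedule with $\bar C^*\le c_{\rm TX}$ and $\bar M^*\le2^{-N_S}$, such that every decentralized policy has $\bar M\ge\sigma^2/2$.*

*Proof:* See Appendix G. ∎

Part (i) shows that the near-optimality of the MP, observed in [2] when all SNs have the best accuracy, does not extend to persistent differences in accuracy. It also shows why feedback matters: an inaccurate SN should spend energy only when no accurate SN is available, and it cannot learn this from its own state. Part (ii) shows that independence is needed. Part (iii) shows that a guarantee on the filtering MSE must contain an additive term of order $\sigma^2$, as $P_T$ does.

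## VI. Conclusions

For a scalar Gauss–Markov process and independent accuracy processes with known laws, quality feedback and collision resolution bring local decisions within a universal factor of clairvoyant scheduling, in prediction MSE and under the same energy budget. The policy is myopic in the squared variance and keeps one belief per SN. The best constants, the case of unknown laws, and the extension to vector processes remain open.

## Appendix A

*Proof of Proposition 1:* The left side of (3) equals

$$V_0^2-V_T^2+\sum_{k=0}^{T-1}\big(V_{k+1}^2-\hat V_k^2\big).$$

By (2), each summand is at most $2\sigma^2V_{k+1}$. This proves (3).

For (4), set $\Delta_k=(V_k-KU_k)^+$ and $\hat\Delta_k=(V_k-K\hat U_k)^+$. Since $V_{k+1}\le\alpha V_k+\sigma^2$,

$$V_{k+1}-KU_{k+1}\le\hat\Delta_k-(K-1)\sigma^2.$$

If $\Delta_{k+1}>0$, then $\hat\Delta_k\ge\Delta_{k+1}+(K-1)\sigma^2$, and so

$$\Delta_{k+1}^2+2(K-1)\sigma^2\Delta_{k+1}\le\hat\Delta_k^2.\tag{8}$$

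This also holds if $\Delta_{k+1}=0$.

Next, let $x=KU_k/V_k$, $\ell=V_k\Lambda_k^*/K$ and $z=1/(1+\ell)$. Then $K\hat U_k/V_k=x/(1+x\ell)$. If $x\ge1$, this ratio is at least $z$, and

$$\frac{\hat\Delta_k^2-\Delta_k^2}{V_k^2}\le(1-z)^2\le\frac{1-z}{1+z}.$$

If $x<1$, the ratio is at least $xz$, and

$$\frac{\hat\Delta_k^2-\Delta_k^2}{V_k^2}\le(1-xz)^2-(1-x)^2=(1-z)\,x\,[2-x(1+z)]\le\frac{1-z}{1+z}.$$

The last step uses $t(2-t)\le1$ with $t=x(1+z)$. In both cases,

$$\hat\Delta_k^2-\Delta_k^2\le V_k^2\,\frac{\ell}{2+\ell}=V_k^2\,\frac{V_k\Lambda_k^*}{2K+V_k\Lambda_k^*}.$$

Combine this with (8), sum over $k$, and use $\Delta_0=0$. ∎

## Appendix B

*Proof of Theorem 1:* Let $c_k$ be the slot cost of COORD-QMP. The action of the benchmark is available to the policy, so

$$V_k^2-\hat V_k^2-\lambda c_k\ \ge\ V_k^2\Big[1-\frac1{(1+V_k\Lambda_k^*)^2}\Big]-\lambda c_k^*\ \ge\ V_k^2\,\frac{V_k\Lambda_k^*}{2K+V_k\Lambda_k^*}-\lambda c_k^*.$$

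Sum over $k$, apply (3) and (4), and take expectations. This gives

$$2(K-2)\sigma^2P_T+\lambda C_T\le2K(K-1)\sigma^2P_T^*+\lambda C_T^*+\frac1T.$$

Set $K=2+\sqrt2$ and divide by $2\sqrt2\,\sigma^2$. ∎

## Appendix C

This appendix collects properties of the one-slot problem and of the beliefs. For a set $S$ of SNs, let $r_k(w,S)$ be the value of (5) when $h(\gamma)$ is the actual number of SNs of $S$ in state $\gamma$ in slot $k$. It depends only on the states of the SNs in $S$. Write $r_k(w)$ when $S$ contains all SNs.

**Proposition 2.**

*i) The function $r(w,h)$ lies in $[0,1]$, is nondecreasing in $w$ and $h$, and is concave in $h$.*

*ii) There are shares $\rho_n\ge0$, depending only on $(w,\boldsymbol\gamma_k)$, such that $\sum_n\rho_n=r_k(w)$ and $\sum_{n\in S}\rho_n\le r_k(w,S)$ for every $S$.*

*iii) For every clairvoyant schedule, $r_k(w)\ge\min\{1,w\Lambda_k^*/6\}-\lambda c_k^*/w^2$.*

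*Proof:* i) The zero allocation is feasible, and $y(u_w)\le1$, so $0\le r\le1$. Monotonicity and concavity in $h$ hold because the objective and constraints are linear. Let $y$ be optimal at $w$, and let $w'>w$. The allocation $y/\max\{1,y(u_{w'})\}$ is feasible at $w'$. Its utility is $\min\{1,y(u_{w'})\}\ge y(u_w)$, and its cost term is no larger.

ii) Divide each optimal $y_\gamma$ equally among the SNs in state $\gamma$, and let $\rho_n$ be the objective value of the part given to SN $n$. It is nonnegative because modes of negative value were discarded. The parts belonging to $S$ form a feasible allocation for $S$.

iii) Place a unit mass on each mode used by the schedule. If the total utility exceeds one, divide the allocation by that total. The result is feasible, has utility $\min\{1,w\Lambda_k^*/6\}$, and costs at most $c_k^*$. ∎

Let $\mathcal G_k$ be generated by the following record of the slots before $k$: the channel assignments, the identities of all transmitting SNs, and the states and modes reported in successful attempts. For unresolved collisions, this is more than the FC knows. The record determines $V_k$, $\mathcal N_k$, the free channels and the instruction of slot $k$.

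**Proposition 3.** *Under Assumption 1, the accuracy trajectories are conditionally independent given $\mathcal G_k$. For $n\in\mathcal N_k$, the conditional law of $\gamma_{n,k}$ is $\pi_{n,k}$.*

*Proof:* The record takes finitely many values. Fix one of positive probability. This fixes all instructions up to slot $k$. Given the trajectories, the probability of the record is a constant times the product of the factors (6) over all SNs and slots. The constant accounts for the channel assignments, the tree coins and the draws made in reported states, none of which involves an unreported state. Each factor depends on one trajectory, and the prior is a product law. Bayes' rule gives both claims. ∎

## Appendix D

We next bound what the policy gains on the free channels. Define

$$F=\sum_{k=0}^{T-1}\mathbb E\big[f_kV_k^2\,r(V_k,h_k)\big].$$

**Proposition 4.** *Under Assumption 1, $F+10\lambda TC_T\le14+28\sigma^2TP_T$.*

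*Proof:* Condition on $\mathcal G_k$ throughout, and let $y$ be the allocation of slot $k$. Let $a_n$ indicate that SN $n$ is a candidate. Let $u_n$ and $c_n$ be the utility and cost of its mode, both zero if it is not a candidate. By Proposition 3, the triples $(a_n,u_n,c_n)$ are independent, and

$$\sum_n\mathbb Ea_n\le B,\qquad\sum_n\mathbb Eu_n=\bar u\triangleq y(u_{V_k})\le1,\qquad\sum_n\mathbb Ec_n=\bar c\triangleq y(c).$$

Let $A_n$ and $O_n$ indicate an attempt and a successful attempt. A candidate attempts with probability $\epsilon f_k$. Given its attempt, mode and channel, the expected number of other attempts on that channel is at most $\epsilon$. Hence

$$\mathbb E[O_nu_n]\ge(1-\epsilon)\,\epsilon f_k\,\mathbb Eu_n.$$

Also,

$$\min\{1,V_k\Lambda_k/6\}\ \ge\ 1-\prod_n(1-O_nu_n)\ \ge\ \sum_nO_nu_n-\sum_{n<n'}A_nu_nA_{n'}u_{n'}.$$

By independence, the last sum has expectation at most $(\epsilon f_k\bar u)^2/2\le\epsilon^2f_k\bar u/2$. The function $1-(1+x)^{-2}$ is concave and increasing, so it is at least $\frac{48}{49}\min\{1,x/6\}$. Therefore

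$$\mathbb E\big[V_k^2-\hat V_k^2\big]\ge\frac{48}{49}\Big(1-\frac{3\epsilon}2\Big)\epsilon f_kV_k^2\bar u=\frac1{14}f_kV_k^2\bar u.\tag{9}$$

Let $\tilde c_k$ be the cost of the attempts of slot $k$, plus the cost of all empty packets later sent to resolve them. For two SNs whose attempts collide, let $\xi_{nn'}$ count the collisions of that resolution in which both take part, including the initial one. Then

$$\mathbb P(\xi_{nn'}\ge j)=2^{1-j},\qquad j\ge1,\tag{10}$$

so its mean is 2. An SN sends one empty packet for each collision it takes part in, hence at most $\sum_{n'}\xi_{nn'}$ in total. Given its attempt and mode, it thus sends at most $2\epsilon$ empty packets in expectation. Each costs $c_{\rm TX}\le c_n$. It follows that

$$\mathbb E\tilde c_k\le\epsilon(1+2\epsilon)f_k\bar c\le f_k\bar c/10.$$

Since $V_k^2\bar u=V_k^2r(V_k,h_k)+\lambda\bar c$, (9) gives

$$f_kV_k^2r(V_k,h_k)+10\lambda\,\mathbb E\tilde c_k\le14\,\mathbb E\big[V_k^2-\hat V_k^2\big].$$

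Remove the conditioning and sum over $k$. The cost paid before slot $T$ is at most $\sum_{k<T}\tilde c_k$, so (3) completes the proof. ∎

## Appendix E

This appendix bounds the value lost during collision resolution. The first step limits the correlation between present congestion and future value.

**Proposition 5.** *Let Assumption 1 hold. Fix $j<k$ and $w>0$, and let $Q$ be the number of candidates in slot $j$. For every $i\ge1$,*

$$\mathbb E\Big[r_k(w)\binom Qi\,\Big|\,\mathcal G_j\Big]\le(2i+1)\frac{B^i}{i!}\,\mathbb E\big[r_k(w)\mid\mathcal G_j\big].$$

*Proof:* Condition on $\mathcal G_j$, and abbreviate $g(S)=r_k(w,S)$ and $g=r_k(w)$. Let $a_n$ indicate candidacy in slot $j$, with $a_n=0$ for suspended SNs. By Proposition 3, the pairs $(a_n,\gamma_{n,k})$ are independent and $\sum_n\mathbb Ea_n\le B$. In particular,

$$\sum_{|I|=i}\ \prod_{n\in I}\mathbb Ea_n\le\frac{B^i}{i!}.$$

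For every set $I$ of SNs, Proposition 2(ii) gives $g\le g(I^c)+\sum_{n\in I}g(\{n\})$. Multiply by $\prod_{n\in I}a_n$ and sum over $|I|=i$. Using independence and $g(I^c)\le g$, we obtain

$$\mathbb E\Big[g\binom Qi\Big]\le\frac{B^i}{i!}\,\mathbb Eg+\frac{B^{i-1}}{(i-1)!}\sum_n\mathbb E\big[a_ng(\{n\})\big].\tag{11}$$

Let $n^*$ maximize $g(\{n\})$. Then $g(\{n^*\})\le g$, and for $n\ne n^*$ we have $g(\{n\})\le g(\{n^*\})\le g(\{n\}^c)$. Hence

$$\sum_na_ng(\{n\})\le g+\sum_na_ng(\{n\}^c).$$

Since $a_n$ is independent of $g(\{n\}^c)$, the expectation of the right side is at most $(1+B)\mathbb Eg\le2B\,\mathbb Eg$. Substitute this in (11). ∎

The shares of Proposition 2 depend on the variance at which they are evaluated, and $V_k$ depends on the collisions. To avoid this dependence, we work at each fixed level $w$ and then integrate. Define

$$R_k(v)=\int_0^v2w\,r_k(w)\,dw,\qquad\mathcal R=\sum_{k=0}^{T-1}\mathbb ER_k(V_k).$$

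Note that $0\le\mathcal R\le T$.

**Proposition 6.** *Under Assumption 1, $0.74\,\mathcal R\le F+3\sigma^2TP_T+12\sigma^4T+4$.*

*Proof:*

*1) Loss caused by one earlier slot.* Fix $w$, $k$ and $d\in\{1,\dots,k\}$, and put $j=k-d$. Let $I_b$ indicate that channel $b$ is busy in slot $k$ because of a collision of attempts in slot $j$. With the shares $\rho_n$ of $r_k(w)$, set

$$L_{k,d}(w)=\frac{r_k(w)}B\sum_{b=1}^BI_b+\sum_{n\in\mathcal N_j}\rho_nI_{b_{n,j}}.$$

Every busy channel and every suspended SN is accounted for by some $d$. Proposition 2(ii) therefore gives

$$r_k(w)-f_kr_k(w,\mathcal N_k)\le(1-f_k)r_k(w)+\sum_{n\notin\mathcal N_k}\rho_n\le\sum_{d=1}^kL_{k,d}(w).\tag{12}$$

Condition on $\mathcal G_j$, on all accuracy trajectories, and on the set of candidates of slot $j$, whose size is $Q$. This fixes $r_k(w)$ and the shares. The channel assignments and attempt coins of slot $j$, and the coins of the resulting resolutions, keep their original laws.

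Let $J_b$ be the number of attempts on channel $b$ in slot $j$. A union bound over sets of $i$ candidates gives

$$\mathbb P(J_b=i)\le\Big(\frac\epsilon B\Big)^i\binom Qi,\qquad\mathbb P(J_{b_{n,j}}=i)\le\Big(\frac\epsilon B\Big)^i\binom Qi+\epsilon\Big(\frac\epsilon B\Big)^{i-1}\binom Q{i-1}.$$

The last term covers the sets that contain $n$.

Let $D_i$ be the number of slots that the tree algorithm uses after a collision of $i\ge2$ SNs. Given $i$ attempts on a channel, that resolution is still running in slot $k$ with probability $\mathbb P(D_i\ge d)$. Since the shares sum to $r_k(w)$,

$$\mathbb E[L_{k,d}(w)\mid\mathcal G_j]\le\sum_{i\ge2}\mathbb P(D_i\ge d)\,\epsilon^i\,\mathbb E\Big[r_k(w)\Big(\frac2{B^i}\binom Qi+\frac1{B^{i-1}}\binom Q{i-1}\Big)\,\Big|\,\mathcal G_j\Big].$$

Proposition 5 now yields

$$\mathbb E[L_{k,d}(w)\mid\mathcal G_j]\le\beta_d\,\mathbb E[r_k(w)\mid\mathcal G_j],\tag{13}$$

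where

$$\beta_d=\sum_{i\ge2}\theta_i\,\mathbb P(D_i\ge d),\qquad\theta_i=\frac{\epsilon^i}{i!}\,(2i^2+3i+2).$$

*2) Bounds on the coefficients.* Each collision in the tree algorithm creates two later slots and involves at least one pair of SNs. Hence $D_i\le2\sum_{n<n'}\xi_{nn'}$. By (10), the first three moments of $\xi_{nn'}$ are 2, 6 and 26. Minkowski's inequality gives

$$\mathbb ED_i^p\le[i(i-1)]^p\,\mathbb E\xi_{nn'}^p,\qquad p=1,2,3.$$

We have $\theta_2=1/18$, $\theta_3=29/10368$ and $\theta_4=23/248832$. For $i\ge4$ and $p\le3$, the ratio of term $i+1$ to term $i$ in $\sum_i\theta_i[i(i-1)]^p$ is at most $\frac1{60}\cdot\frac32\cdot(\frac53)^3<\frac18$. The tail from $i=4$ is thus at most $8/7$ times its first term. For $p=1,2,3$, the series is therefore at most $0.13$, $0.34$ and $1.24$, and $\sum_i\theta_i\mathbb ED_i^p$ is at most $0.26$, $2.04$ and $32.24$.

Using $\sum_{d\le D}d=(D^2+D)/2$ and $\sum_{d\le D}d^2=(2D^3+3D^2+D)/6$, we get

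$$\sum_d\beta_d\le0.26,\qquad\sum_dd\,\beta_d\le1.15,\qquad\sum_dd^2\beta_d\le12.\tag{14}$$

*3) Integration over the levels.* By (2), $V_k\le V_{k-d}+d\sigma^2$, and this upper bound is $\mathcal G_{k-d}$-measurable. Multiply (12) by $\mathbf 1\{w\le V_k\}$. In the $d$th term on the right, enlarge this indicator to $\mathbf 1\{w\le V_{k-d}+d\sigma^2\}$. Take expectations, apply (13), and integrate against $2w\,dw$:

$$\mathbb ER_k(V_k)\le\mathbb E\Big[f_k\int_0^{V_k}2w\,r_k(w,\mathcal N_k)\,dw\Big]+\sum_{d=1}^k\beta_d\,\mathbb ER_k(V_{k-d}+d\sigma^2).\tag{15}$$

By monotonicity in $w$, the integral is at most $V_k^2r_k(V_k,\mathcal N_k)$. By Proposition 3, the state counts of the free SNs have conditional mean $h_k$ given $\mathcal G_k$. Concavity in $h$ then bounds the first term on the right of (15) by $\mathbb E[f_kV_k^2r(V_k,h_k)]$.

For the remaining terms, $r_k\le1$ implies

$$R_k(V_{k-d}+d\sigma^2)\le R_k(V_k)+(V_{k-d}+d\sigma^2)^2-V_k^2.$$

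Telescoping gives $\sum_{k=d}^{T-1}(V_{k-d}^2-V_k^2)\le d$. Also $\sum_{k<T}\mathbb EV_k\le1+TP_T$. Hence

$$\sum_{k=d}^{T-1}\mathbb ER_k(V_{k-d}+d\sigma^2)\le\mathcal R+2d\sigma^2TP_T+d^2\sigma^4T+3d.$$

Summing (15) over $k$ and using (14),

$$\mathcal R\le F+0.26\,\mathcal R+2.3\,\sigma^2TP_T+12\sigma^4T+3.45.$$

This proves the proposition. ∎

## Appendix F

*Proof of Theorem 2:* We may assume $C_T^*<\infty$. Propositions 4 and 6 give

$$0.74\,\mathcal R+10\lambda TC_T\le31\sigma^2TP_T+12\sigma^4T+18.\tag{16}$$

It remains to bound $\mathcal R$ from below. For $w\in[V_k/5,V_k]$,

$$\min\{1,w\Lambda_k^*/6\}\ge\min\{1,V_k\Lambda_k^*/30\}\ge\frac{V_k\Lambda_k^*}{88+V_k\Lambda_k^*}.$$

Use Proposition 2(iii) on this interval and $r_k\ge0$ below it. Then

$$R_k(V_k)\ge\frac{24}{25}V_k^2\,\frac{V_k\Lambda_k^*}{88+V_k\Lambda_k^*}-(2\ln5)\,\lambda c_k^*.$$

Sum over $k$ and apply (4) with $K=44$. Since $0.74\cdot\frac{24}{25}\cdot86>61$ and $0.74\cdot2\ln5<2.5$,

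$$0.74\,\mathcal R\ \ge\ 61\sigma^2\sum_{k=1}^T\mathbb E(V_k-44U_k)^+-2.5\lambda TC_T^*\ \ge\ 61\sigma^2T(P_T-44P_T^*)-2.5\lambda TC_T^*.$$

Insert this in (16), divide by $T$, and use $\sigma^2\le P_T^*$:

$$30\sigma^2P_T+10\lambda C_T\le2696\,\sigma^2P_T^*+2.5\lambda C_T^*+\frac{18}T.$$

Setting $\lambda=3\sigma^2\mu$ and dividing by $30\sigma^2$ gives (7). ∎

## Appendix G

*Proof of Theorem 3:*

*i)* Take $\sigma^2=\delta^3$ and $\phi=\sigma^2/4$. Each SN is independently *bad* ($\gamma=\delta^3/2$) with probability $\delta$ and *good* ($\gamma=1$) otherwise, and keeps its state forever. An SNR $s$ costs $1+\sigma^2s/4$ at a good SN and $1+s/\delta^3$ at a bad one. Let $\mathcal E$ be the event that both are bad, so that $\mathbb P(\mathcal E)=\delta^2$.

*A coordinated policy.* Outside $\mathcal E$, a good SN transmits once every eight slots with $s=4/\sigma^2$. The average cost is $1/4$, and the prior variance is eventually at most $9\sigma^2$.

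On $\mathcal E$, one SN transmits in every slot with $s=\delta/8$, at cost $1+1/(8\delta^2)$. The prior variance decreases to a fixed point $v$. By (2), $v^2s/(1+vs)\le\sigma^2$. Hence $(v-\sigma^2)^2\le\sigma^2/s$, which gives $v\le\sigma^2(1+\sqrt8/\delta^2)$. Altogether,

$$\bar C\le\tfrac14+\delta^2+\tfrac18\le\tfrac12,\qquad\bar P\le(9+\sqrt8)\sigma^2\le12\sigma^2.$$

*The MP.* Suppose $\lambda\le\sigma^2/4$. When a good SN exists, choosing $s=4/\sigma^2$ gives an objective value of at most $\sigma^2/4+2\lambda<\sigma^2\le V_k$. The MP then transmits in every slot, so $\bar C\ge1-\delta^2>1/2$. The budget therefore forces $\lambda>\sigma^2/4$.

On $\mathcal E$, whenever the MP transmits, the first-order condition in $s$ gives $\hat V_k^2=\lambda/\delta^3>1/4$. Idling does not decrease the variance. Thus $V_k\ge1/2$ for all $k$ on $\mathcal E$, and $\bar P\ge\delta^2/2=\sigma^2/(2\delta)$.

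*Feedback-free policies.* The expected spending of an SN given $\mathcal E$ equals its expected spending given that it is bad. This is at most $1/\delta$ times its unconditional expected spending. Therefore

$$\frac1T\sum_{k<T}\mathbb E[\Lambda_k\mid\mathcal E]\le\delta^2C_T.$$

On the other hand, $\Lambda_k=1/\hat V_k-1/V_k$ and $V_T\le V_0$. By (2),

$$\sum_{k<T}\Lambda_k\ge\sum_{k<T}\Big(\frac1{\hat V_k}-\frac1{V_{k+1}}\Big)\ge\sigma^2\sum_{k=1}^T\frac{1-V_k}{V_k^2}.$$

The function $(1-v)/v^2$ is convex and strictly decreasing on $(0,1]$. With $p_T=\frac1T\sum_{k=1}^T\mathbb E[V_k\mid\mathcal E]$, Jensen's inequality gives $(1-p_T)/p_T^2\le C_T/\delta$. At $v=\sqrt\delta$, the function is at least $1/(2\delta)$. Hence $\bar C\le1/2$ implies $\liminf_Tp_T\ge\sqrt\delta$, and $\bar P\ge\delta^{5/2}=\sigma^2/\sqrt\delta$.

*ii)* Take $\Gamma=\{0,1\}$, $\phi=0$ and $\sigma^2=1/m$. State 1 permits a noiseless measurement, and state 0 gives no information. In each slot, independently, draw $J$ uniformly from $\{1,\dots,m\}$. Given $J$, put each SN in state 1 independently with probability $2^{-J}$.

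Some SN is in state 1 with probability at least $1-1/e$. Scheduling one such SN gives $\mathbb EU_{k+1}\le\sigma^2+\mathbb EU_k/e$, so $\bar P^*\le1.6\,\sigma^2$.

For a decentralized policy, condition on the past and on all its random numbers. Whether an SN transmits is then a function of its current state alone. If some SN transmits in both states, only that SN can be received, and it is in state 1 with probability at most $1/m$. Otherwise, let $t$ be the number of SNs that transmit exactly when in state 1. A useful reception requires exactly one of them to be in state 1. This is impossible if $t=0$, and for $t\ge1$ it has probability

$$\frac1m\sum_{j=1}^mt\,2^{-j}(1-2^{-j})^{t-1}\le\frac2m\sum_{j=1}^m\int_{2^{-j-1}}^{2^{-j}}t(1-x)^{t-1}dx\le\frac2m.$$

Thus

$$\mathbb EV_{k+1}\ge\frac1m+\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)\mathbb EV_k\ge\frac1m+\Big(1-\frac3m\Big)\mathbb EV_k.$$

By induction, $\mathbb EV_k\ge1/3=m\sigma^2/3$. Hence $\bar P\ge\frac m5\bar P^*$.

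*iii)* Use the construction of (ii) with $J\equiv1$ and arbitrary $N_S$ and $\alpha$. The SNs are now independent. The schedule has zero filtering error unless all SNs are in state 0, so $\bar M^*\le2^{-N_S}$. By the argument in (ii), a decentralized policy obtains a useful reception with probability at most $\max\{1/2,\max_tt2^{-t}\}=1/2$. Otherwise $\hat V_k=V_k\ge\sigma^2$, so $\bar M\ge\sigma^2/2$. ∎

## References

[1] N. Michelusi and U. Mitra, "Cross-layer design of distributed sensing-estimation with quality feedback, Part I: Optimal schemes," arXiv:1410.0431, 2014.

[2] N. Michelusi and U. Mitra, "Cross-layer design of distributed sensing-estimation with quality feedback, Part II: Myopic schemes," arXiv:1410.0434, 2014.

[3] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, 2002.

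[4] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[5] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," *J. Mach. Learn. Res.*, 2019.

[6] X. Qin and R. Berry, "Exploiting multiuser diversity for medium access control in wireless networks," in *Proc. IEEE INFOCOM*, 2003.

[7] X. Qin and R. Berry, "Opportunistic splitting algorithms for wireless networks," in *Proc. IEEE INFOCOM*, 2004.

[8] Y. Yu and G. B. Giannakis, "Opportunistic medium access for wireless networking adapted to decentralized CSI," *IEEE Trans. Wireless Commun.*, 2006.

[9] X. Zhang, M. M. Vasconcelos, W. Cui, and U. Mitra, "Distributed remote estimation over the collision channel with and without local communication," *IEEE Trans. Control Netw. Syst.*, 2022.

[10] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," in *Proc. IEEE ISIT*, 2018.

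[11] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137, 2019.

[12] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381, 2025.

[13] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," in *Proc. ACM-SIAM SODA*, 2009.

[15] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[16] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, 2014.

[17] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, 2009.

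[18] J. I. Capetanakis, "Tree algorithms for packet broadcast channels," *IEEE Trans. Inf. Theory*, 1979.

[19] B. S. Tsybakov and V. A. Mikhailov, "Free synchronous packet access in a broadcast channel with feedback," *Probl. Inf. Transm.*, 1978.

[20] R. L. Rivest, "Network control by Bayesian broadcast," *IEEE Trans. Inf. Theory*, 1987.

[21] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.
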